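# Optimal Convergence Rates for Prediction of Individual Martin-Löf Random Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Solomonoff's predictor learns every computable measure $\mu$ with expected cumulative error linear in the complexity $K(\mu)$, yet it fails to converge on some Martin-Löf random sequences. Other predictors converge on all random sequences, but their known error bounds are at least exponential in $K(\mu)$. We close this gap. A power mean of all partial computable predictors is an enumerable semimeasure, and we show that its cumulative squared Hellinger error on every random sequence is linear in $K(\mu)$ plus the randomness deficiency. Its Kullback-Leibler (KL) error is at most quadratic in the same quantity. Both orders are optimal, even among incomputable predictors. As an application we obtain loss bounds for decisions made along an individual sequence.

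**Keywords.** Solomonoff induction; Martin-Löf randomness; enumerable semimeasures; tempered posteriors.

## 1 Introduction

Universal induction asks for a single method that learns to predict a sequence $\omega$ generated by any computable measure $\mu$. Solomonoff's mixture $M$ does this with expected cumulative error $O(K(\mu))$, where $K$ is prefix complexity [Sol78, Hut05]. Such a guarantee says nothing about the particular sequence being observed. Since the randomness deficiency $\Delta_\mu(\omega)$ measures how atypical that sequence is, one would like a predictor for which

$$\text{cumulative error on }\omega\;=\;O\big(K(\mu)+\Delta_\mu(\omega)+1\big)$$

for every computable $\mu$ and every $\mu$-Martin-Löf random $\omega$.

The mixture $M$ is not such a predictor. Hutter and Muchnik showed that some universal semimeasures fail to converge on a random sequence [HM07], and Lattimore and Hutter showed that all universal mixtures do [LH15]. Hutter and Muchnik also built a non-universal enumerable semimeasure that converges on all random sequences, but left its rate open. For a related incomputable mixture they proved a bound that is exponential in the deficiency and doubly exponential in the description length of $\mu$. Milovanov later showed that a minimum description length predictor has finite cumulative squared error on every random sequence, with a bound on the expected error that is exponential in $K(\mu)$ [Mil24]. We know of no earlier individual bound that is polynomial in $K(\mu)$, for any predictor.

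We obtain the linear bound by adapting an idea of Lattimore, Hutter and Sunehag [LHS13]. They turn a bound in expectation into a tail bound by restarting it at stopping times, with the posterior as the new prior. They also control the information gain by splitting time according to the level of a likelihood ratio. Neither the stopping times nor the levels are computable in our setting. We therefore restart at every string, weight each restart by the error made there, and sum over guesses of the level. The sum converges if the likelihood is raised to a power below one. Such tempering is familiar in statistics [BC91, WH01, Zha06], and the link between Hellinger sums and randomness is due to Vovk [Vov87].

The results come in three parts. Section 3 develops the restart argument and gives a simple predictor with a linear bound and explicit leading constants. Section 4 obtains the same order for an enumerable semimeasure, which is the setting of [HM07], and determines the optimal order of the KL error. Section 5 applies the bounds to decision making.

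## 2 Notation

The alphabet $\mathcal A$ is finite. The empty string is $\epsilon$, the length of $x$ is $\ell(x)$, and $y^-$ is $y$ without its last symbol. We write $x\sqsubseteq y$ if $x$ is a prefix of $y$, and $x\sqsubset y$ if it is a proper prefix. Prefixes of an infinite sequence are $\omega_{1:t}$ and $\omega_{<t}=\omega_{1:t-1}$. The set of sequences beginning with $x$ is $\Gamma_x$.

Constants in $O(\cdot)$ never depend on $\mu$ or $\omega$. They may depend on the alphabet, the reference machines and the parameter $\beta$ of Section 4.

**Semimeasures.** A semimeasure is a function $Q:\mathcal A^*\to[0,1]$ with $\sum_a Q(xa)\le Q(x)$. Its predictions are $Q(a|x):=Q(xa)/Q(x)$. A function is *enumerable* if it can be computably approximated from below. Throughout, $\mu$ is a computable probability measure, and $\mathbb E_x$ is the expectation under $\mu$ conditioned on $\Gamma_x$.

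**Complexity and randomness.** Fix an optimal prefix machine. Let $K(\mu)$ be the length of a shortest program computing $\mu$, and $K(Q)$ that of a shortest program approximating $Q$ from below. Fix a universal enumerable semimeasure $M$ with $M(\epsilon)=1$. Every enumerable semimeasure $Q$ satisfies [LV08]

$$M(x)\ge 2^{-K(Q)-O(1)}Q(x)\qquad\text{for all }x. \tag{1}$$

Define

$$\Delta_\mu(\omega):=\sup_{t\ge0}\ln\frac{M(\omega_{1:t})}{\mu(\omega_{1:t})},\qquad s:=K(\mu)+\Delta_\mu(\omega)+1 .$$

The sequence $\omega$ is $\mu$-Martin-Löf random, or *$\mu$-random*, exactly when $\Delta_\mu(\omega)<\infty$ [Lev73].

**Distances.** A predictor $\rho$ assigns to each $x$ a non-negative vector $\rho(\cdot|x)$ with sum at most one. Its squared Hellinger and KL errors are

$$h_x(\rho):=\sum_a\Big(\sqrt{\rho(a|x)}-\sqrt{\mu(a|x)}\Big)^2\le 2,\qquad d_x(\rho):=\sum_a\mu(a|x)\ln\frac{\mu(a|x)}{\rho(a|x)}\ge0 .$$

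Their sums over all prefixes $x$ of $\omega$ are $H_\infty(\rho)$ and $D_\infty(\rho)$.

**Model class.** Fix a standard enumeration of the partial computable maps from $\mathcal A^*$ to strictly positive rational probability vectors. Let $\mathcal P$ be the set of halting programs of the prefix machine. For $p\in\mathcal P$, let $f_p$ be the map whose index is output by $p$. The prior is $w_p:=2^{-\ell(p)}$, so $\sum_pw_p\le1$. Put

$$\nu_p(x):=\prod_{t=1}^{\ell(x)}f_p(x_t|x_{<t})$$

if all factors are defined, and $\nu_p(x):=0$ otherwise.

A program with $\nu_p(x)>0$ is *active* at $x$ if $f_p(\cdot|x)$ is defined. Otherwise it *stalls* at $x$, in which case $\nu_p(\cdot|x)=0$ and $h_x(\nu_p)=1$. Infinitely many programs are active everywhere.

The likelihood ratio $L_p:=\nu_p/\mu$ is a non-negative $\mu$-supermartingale. By Lemma 11 in the appendix there is a program $r$, active at every $x$ with $\mu(x)>0$, such that

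$$w_r\ge2^{-K(\mu)-O(1)},\qquad \nu_r\ge\mu/2. \tag{2}$$

## 3 Convergence

We begin with what is known in expectation and on individual sequences.

**Theorem 1** ([Sol78, Hut05]). *If a semimeasure satisfies $Q\ge c\mu$ with $c>0$, then $\mathbb E_\mu H_\infty(Q)\le\mathbb E_\mu D_\infty(Q)\le\ln(1/c)$.*

**Theorem 2** ([HM07]). *There is an enumerable semimeasure $Q$ such that $Q(\omega_t|\omega_{<t})-\mu(\omega_t|\omega_{<t})\to0$ for every computable $\mu$ and every $\mu$-random $\omega$.*

The cumulative Hellinger error of a Bayes mixture also has exponential tails [HM07]. This gives no bound for random sequences, because the event that the error is large need not be effectively open. A program that halts late can cancel an error that seemed to be present.

Our first predictor uses the square root of the likelihood:

$$\rho(a|x):=\frac{\sum_{p\text{ active at }x}w_p\sqrt{\nu_p(x)}\;\nu_p(a|x)}{\sum_{p\text{ active at }x}w_p\sqrt{\nu_p(x)}} .$$

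Like $M(a|x)$, it is a ratio of enumerable functions.

**Theorem 3.** *For every computable $\mu$ and every $\mu$-random $\omega$,*
$$H_\infty(\rho)\le139\,K(\mu)+80\,\Delta_\mu(\omega)+O(1).$$

The restart argument will be needed twice, so we state it separately. A *scheme* is an algorithm that, given a program for $\mu$, enumerates a set $\mathcal E$ of pairs $(p,x)$ with $p\in\mathcal P$ and $\mu(x)>0$. On $\mathcal E$ it computes real weights $v_p(x)>0$ and costs $g_p(x)\ge0$. Both are defined to be zero outside $\mathcal E$. For $S\subseteq\mathcal P$ let

$$V_S:=\sum_{p\in S}v_p,\qquad g_S:=\sum_{p\in S}g_p,$$

and omit the subscript when $S=\mathcal P$. We require that:

1. if $(p,y)\in\mathcal E$ and $x\sqsubseteq y$, then $(p,x)\in\mathcal E$;
2. each $x$ with $\mu(x)>0$ is paired with infinitely many programs;
3. $V$ is finite and $V(\epsilon)\le1$.

**Lemma 4.** *Fix a scheme and rationals $q>1$ and $B\ge1$. Suppose that for all $S\subseteq\mathcal P$ and all $x$ with $\mu(x)>0$ we have $V(x)\ge v_0>0$ and*

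$$\mathbb E_x\sum_{t>\ell(x)}g_S(\omega_{1:t})\,V_S(\omega_{1:t})^{q-1}\le B\,V_S(x)^q. \tag{3}$$

*Let $c_q:=2^{q-1}/(1-2^{1-q})$ and $C:=4c_qB$. Then every $\mu$-random $\omega$ satisfies*

$$\sum_{t\ge1}\ln\left(1+\frac{g(\omega_{1:t})}{C\,V(\omega_{1:t})}\right)\le\Delta_\mu(\omega)+K(\mu)\ln2+q\ln\frac1{v_0}+O(1),$$

*where the $O(1)$ term may depend on the scheme, $q$ and $B$.*

**Proof.** List the programs paired with $x$ in the order in which they are enumerated. For $j\in\mathbb Z$, put $p$ in $S(x,j)$ if the total weight at $x$ of the list up to and including $p$ is strictly below $2^j$. These sets are uniformly computably enumerable, and

$$V_{S(x,j)}(x)\le2^j. \tag{4}$$

If $V(x)\le2^j$, then $S(x,j)$ contains the whole list, because the list is infinite and its weights are positive. In that case requirement 1 gives

$$V_{S(x,j)}(y)=V(y),\qquad g_{S(x,j)}(y)=g(y)\qquad\text{for all }y\sqsupseteq x. \tag{5}$$

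For $x\sqsubset y$ and $j,k\in\mathbb Z$ define the enumerable function

$$G(x,j;y,k):=\frac{2^{(q-1)k-qj}}{2c_qB}\;g_{S(x,j)}(y)\;\mathbf 1\big[V_{S(x,j)}(y)>2^{k-1}\big].$$

A *chain* of length $m\ge0$ consists of strings $\epsilon=y_0\sqsubset y_1\sqsubset\dots\sqsubset y_m$ and integers $k_0=0,k_1,\dots,k_m$. Its value is $\prod_{i=1}^mG(y_{i-1},k_{i-1};y_i,k_i)$. Let $T(y)$ be the total value of the chains ending at $y$. This function is enumerable. (Expanding over ordered tuples of times is the classical device behind Khas'minskii's lemma [Kha59].)

We will prove two claims:

$$\sum_y\mu(y)T(y)\le2,\tag{$\star$}$$

$$\sum_{y\sqsubseteq x}T(y)\ge v_0^q\prod_{\epsilon\sqsubset y\sqsubseteq x}\left(1+\frac{g(y)}{CV(y)}\right)\qquad\text{if }\mu(x)>0.\tag{$\star\star$}$$

By $(\star)$, the function $Q(x):=\frac12\sum_yT(y)\,\mu(\Gamma_x\cap\Gamma_y)$ is an enumerable semimeasure. Its construction is uniform in a program for $\mu$, so $K(Q)\le K(\mu)+O(1)$. By (1),

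$$\sum_{y\sqsubseteq x}T(y)\le\frac{2Q(x)}{\mu(x)}\le2^{K(\mu)+O(1)}\frac{M(x)}{\mu(x)} .$$

The lemma follows by inserting $(\star\star)$, taking logarithms and letting $x$ grow along $\omega$.

To prove $(\star)$, fix $(x,j)$ with $\mu(x)>0$ and write $S=S(x,j)$. Then

$$\sum_{y\sqsupset x}\frac{\mu(y)}{\mu(x)}\sum_kG(x,j;y,k)\overset{(a)}\le\frac{2^{-qj}}{2B}\sum_{y\sqsupset x}\frac{\mu(y)}{\mu(x)}g_S(y)V_S(y)^{q-1}\overset{(b)}\le\frac{2^{-qj}V_S(x)^q}{2}\overset{(c)}\le\frac12 .$$

Step (a) sums the geometric series $2^{(q-1)k}$ over all $k$ with $2^k<2V_S(y)$, and is where $q>1$ is needed. Step (b) is (3), and (c) is (4). Summing out the links of a chain from last to first shows that chains of length $m$ contribute at most $2^{-m}$ to $\sum_y\mu(y)T(y)$. This proves $(\star)$.

To prove $(\star\star)$, choose any set $y_1\sqsubset\dots\sqsubset y_m$ of non-empty prefixes of $x$. For $i\ge1$ define $k_i$ by $2^{k_i-1}<V(y_i)\le2^{k_i}$. Then (5) applies to every link, so

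$$G(y_{i-1},k_{i-1};y_i,k_i)=2^{q(k_i-k_{i-1})}\frac{g(y_i)}{2c_qB\,2^{k_i}}\ge2^{q(k_i-k_{i-1})}\frac{g(y_i)}{CV(y_i)} .$$

The powers of two telescope to $2^{qk_m}\ge v_0^q$. Summing over all sets of prefixes, including the empty set, gives $(\star\star)$. ∎

**Proof of Theorem 3.** Let $\mathcal E$ consist of the pairs with $\mu(x)>0$ and $p$ active at $x$. On $\mathcal E$ put

$$v_p(x):=w_p\sqrt{L_p(x)},\qquad g_p(x):=v_p(x)h_x(\nu_p).$$

For any $S$, summing over symbols with $\mu(a|y)>0$,

$$\begin{aligned}\sum_a\mu(a|y)V_S(ya)^{3/2}&\overset{(a)}\le V_S(y)^{1/2}\sum_{p\in S}v_p(y)\sum_a\nu_p(a|y)^{3/4}\mu(a|y)^{1/4}\\&\overset{(b)}\le V_S(y)^{3/2}-\tfrac14\,g_S(y)V_S(y)^{1/2}.\end{aligned}$$

Step (a) uses $v_p(ya)\le v_p(y)\sqrt{\nu_p(a|y)/\mu(a|y)}$ and Jensen's inequality. Step (b) is Lemma 10.

Telescoping gives (3) with $q=3/2$ and $B=4$, for which $C<78$. By (2) we may take $v_0=w_r/\sqrt2$.

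Convexity gives $h_x(\rho)\le g(x)/V(x)\le2$, and $\ln(1+z/78)\ge z/80$ for $0\le z\le2$. The first prediction has error at most $2$. Lemma 4 therefore yields

$$H_\infty(\rho)\le80\Big(\Delta_\mu(\omega)+\tfrac52K(\mu)\ln2\Big)+O(1).\qquad∎$$

Both terms of the bound are necessary, however the predictor is defined.

**Proposition 5.** *Let $\mathcal A=\{0,1\}$, let $\sigma$ be any predictor, and let $n\ge2$.*

1. *There are $\mu,\omega$ with $K(\mu)\le n+O(\ln n)$, $\Delta_\mu(\omega)=0$ and $H_\infty(\sigma)\ge n/12$.*
2. *There are $\mu,\omega$ with $K(\mu)=O(1)$, $\Delta_\mu(\omega)\le n\ln2$ and $H_\infty(\sigma)\ge n/7$.*

**Proof.** For the first part choose $x$ of length $n$ with $\sigma(x_t|x_{<t})\le1/2$ for all $t$. Let $\mu$ be the point mass on $\omega=x0^\infty$. Each of the first $n$ errors is at least $(1-2^{-1/2})^2>1/12$.

For the second part, consider the fair coin measure and the point mass on $1^\infty$. Along $1^n$ their predictions have squared Hellinger distance $2-\sqrt2$ at each step. By the triangle inequality, $\sigma$ has cumulative error at least $n(2-\sqrt2)/4>n/7$ against one of them.

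For the point mass take $\omega=1^\infty$. For the fair coin, extend $1^n$ by always choosing a symbol $a$ with $M(xa)\le M(x)/2$. In both cases the deficiency is at most $n\ln2$. ∎

## 4 Semimeasures

The predictor $\rho$ discards stalled programs and renormalises. Theorem 2 concerns a stricter requirement: the predictions must be the plain conditionals of one enumerable semimeasure. To meet it, fix a rational $\beta\in[1/2,1)$ and define

$$\boxed{\,W(x):=\Big(\sum_{p\in\mathcal P}w_p\,\nu_p(x)^\beta\Big)^{1/\beta}\,}$$

The excluded value $\beta=1$ would give the Bayes mixture. The tempered posterior and its average error are

$$\pi_p(x):=\frac{w_p\nu_p(x)^\beta}{W(x)^\beta},\qquad\bar h_x:=\sum_{p:\,\nu_p(x)>0}\pi_p(x)\,h_x(\nu_p).$$

**Theorem 6.** *$W$ is an enumerable semimeasure. For every computable $\mu$ it satisfies $W\ge2^{-K(\mu)/\beta-O(1)}\mu$, and for every $\mu$-random $\omega$,*

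$$H_\infty(W)\le\sum_{t\ge1}\bar h_{\omega_{<t}}=O\big(K(\mu)+\Delta_\mu(\omega)+1\big).$$

Stalled programs contribute to $\bar h_x$, but stalling cannot be detected and so cannot serve as a cost in Lemma 4. We instead construct a potential that is reduced by both errors and stalls, and that increases only at detectable times.

**Proof.** Enumerability is immediate, $W(\epsilon)\le1$, and the dominance follows from (2). Minkowski's inequality with exponent $1/\beta$ gives

$$\Big(\sum_aW(xa)\Big)^\beta\le\sum_pw_p\Big(\sum_a\nu_p(xa)\Big)^\beta\le W(x)^\beta,$$

so $W$ is a semimeasure.

The number $\sqrt{W(a|x)}$ is the $L^{2\beta}(\pi(x))$ norm of $p\mapsto\sqrt{\nu_p(a|x)}$, and $1\le2\beta\le2$. The triangle inequality and monotonicity of these norms give

$$\Big(\sqrt{W(a|x)}-\sqrt{\mu(a|x)}\Big)^2\le\sum_p\pi_p(x)\Big(\sqrt{\nu_p(a|x)}-\sqrt{\mu(a|x)}\Big)^2 .$$

Hence $h_x(W)\le\bar h_x$. It remains to bound the sum of the $\bar h_x$.

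**The scheme.** Choose a rational $q>1$ with $\beta q^2\le1$, so that $q<2$. Put $\gamma:=\beta q\in(1/2,1)$ and $\delta:=(1-\gamma)/2$. Choose integers $\Lambda$ and $\kappa$ with $e^{\delta\Lambda}\ge8$ and $\kappa\ge e^{\Lambda+1}$.

Let $\mathcal E$ consist of the pairs with $\mu(x)>0$ and $\nu_p(x)>0$, and put $v_p:=w_pL_p^\beta$. Then $\pi_p=v_p/V$, and $V\ge v_0:=w_r/2$ by (2). For $m\sqsubseteq y$ with $(p,y)\in\mathcal E$ define

$$H_p(m,y):=\sum_{m\sqsubseteq z\sqsubset y}h_z(\nu_p),\qquad\Phi_p(m,y):=\left|\ln\frac{L_p(y)}{L_p(m)}\right|+H_p(m,y).$$

The *marks* of $p$ are defined recursively, and $\epsilon$ is a mark. Given $(p,y)\in\mathcal E$ with $y\ne\epsilon$, let $m$ be the last mark strictly before $y$. Compute a rational within $1/4$ of $\Phi_p(m,y)$, and declare $y$ a mark if that rational exceeds $\Lambda+1/2$. This rule is computable on $\mathcal E$. It ensures $\Phi_p(m,y)>\Lambda$ if $y$ is a mark, and $\Phi_p(m,y)<\Lambda+1$ otherwise.

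At marks $y\ne\epsilon$ define the cost

$$g_p(y):=v_p(y)+\frac{v_p(y)^q}{v_p(y^-)^{q-1}},$$

and put $g_p(y):=0$ elsewhere.

Finally, for $(p,y)\in\mathcal E$ let $u_p(y):=v_p(m)e^{-H_p(m,y)}$, where $m\sqsubseteq y$ is the last mark. Put $u_p:=0$ outside $\mathcal E$. The potential is $U:=\sum_pu_p$. The marking rule gives

$$\kappa^{-1}v_p\le u_p\le\kappa v_p. \tag{6}$$

We will prove two claims, in which $c$ depends only on $\beta$:

$$\text{condition (3) holds with }B=25\kappa^4,\tag{$\star$}$$

$$\frac{\bar h_{y^-}}{4\kappa^2}\le\ln\frac{U(y^-)}{U(y)}+c\ln\left(1+\frac{g(y)}{CV(y)}\right)\qquad\text{if }y\ne\epsilon,\ \mu(y)>0.\tag{$\star\star$}$$

Sum $(\star\star)$ along $\omega$. The first terms on the right telescope to at most $\ln(\kappa/v_0)$, since $U(\epsilon)\le1$ and $U\ge v_0/\kappa$. The second terms sum to $O(s)$ by $(\star)$ and Lemma 4. As $\ln(1/v_0)\le K(\mu)\ln2+O(1)$, the theorem follows.

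**Proof of $(\star)$.** Fix $p$. Any quantity evaluated at a mark that never occurs is taken to be zero.

Let $m$ be a mark, let $\tau$ be the next mark along $\omega$, and put $R(y):=L_p(y)/L_p(m)$. Both exponents $\eta=\gamma\pm\delta$ lie in $[\delta,1-\delta]$. By Lemma 10, the process $R(y)^\eta e^{\delta H_p(m,y)}$, set to zero after a stall, is a non-negative supermartingale starting at one. Therefore

$$\mathbb E_mR(\tau)^\gamma\overset{(a)}\le e^{-\delta\Lambda}\,\mathbb E_m\Big[\big(R(\tau)^{\gamma+\delta}+R(\tau)^{\gamma-\delta}\big)e^{\delta H_p(m,\tau)}\Big]\overset{(b)}\le2e^{-\delta\Lambda}\le\frac14. \tag{7}$$

Step (a) holds because $\Phi_p(m,\tau)>\Lambda$, and (b) is optional stopping.

Now let $(p,x)\in\mathcal E$, and write $\|Z\|:=(\mathbb E_xZ^q)^{1/q}$. Put $\tau_0:=x$ and let $\tau_1,\tau_2,\dots$ be the marks strictly after $x$. Since $v_p^q=w_p^qL_p^\gamma$ is a supermartingale, $\|v_p(\tau_1)\|\le v_p(x)$. By (7) and $q<2$, each further mark at least halves this norm. Thus

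$$\sum_{i\ge1}\|v_p(\tau_i)\|\le2v_p(x). \tag{8}$$

From $\tau_{i-1}$ until just before $\tau_i$, every non-zero value of $v_p$ is within a factor $\kappa^2$ of $v_p(\tau_{i-1})$. Hence $v_p^*:=\sup_{t\ge\ell(x)}v_p(\omega_{1:t})$ satisfies

$$\|v_p^*\|\le\kappa^2\sum_{i\ge0}\|v_p(\tau_i)\|\le3\kappa^2v_p(x).$$

For the same reason,

$$\frac{v_p(\tau_i)^q}{v_p(\tau_i^-)^{q-1}}\le\kappa^2\,v_p(\tau_{i-1})\left(\frac{L_p(\tau_i)}{L_p(\tau_{i-1})}\right)^{\beta q}.$$

Given $\tau_{i-1}$, the last factor has $q$-th moment at most one, because $\beta q^2\le1$. Together with (8), this shows that the total future cost $Z_p:=\sum_{i\ge1}g_p(\tau_i)$ satisfies

$$\|Z_p\|\le(2+3\kappa^2)v_p(x)\le5\kappa^2v_p(x).$$

Programs not paired with $x$ have no future weight or cost. By the inequalities of Hölder and Minkowski, the left side of (3) is therefore at most

$$\Big\|\sum_{p\in S}Z_p\Big\|\;\Big\|\sum_{p\in S}v_p^*\Big\|^{q-1}\le(5\kappa^2)^qV_S(x)^q\le25\kappa^4V_S(x)^q .$$

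**Proof of $(\star\star)$.** Write $z=y^-$. Let $J$ be the set of programs with a mark at $y$, and put $b:=V_J(y)/V(z)$.

A program paired with $z$ either stalls there, has a mark at $y$, or satisfies $u_p(y)=u_p(z)e^{-h_z(\nu_p)}$. Consequently

$$\frac{U(y)}{U(z)}\overset{(a)}\le1-\frac{\sum_pu_p(z)h_z(\nu_p)}{4U(z)}+\frac{V_J(y)}{U(z)}\overset{(b)}\le1-\frac{\bar h_z}{4\kappa^2}+\kappa b\overset{(c)}\le\Big(1-\frac{\bar h_z}{4\kappa^2}\Big)(1+2\kappa b).$$

Step (a) uses $e^{-h}\le1-h/4$ on $[0,2]$ and $u_p(y)=v_p(y)$ for $p\in J$. Step (b) follows from (6). Step (c) holds because the first factor is at least $1/2$. Taking logarithms,

$$\frac{\bar h_z}{4\kappa^2}\le\ln\frac{U(z)}{U(y)}+\ln(1+2\kappa b). \tag{9}$$

Jensen's inequality under $\pi(z)$ gives $g(y)\ge(b+b^q)V(z)$. Programs outside $J$ have $v_p(y)\le\kappa^2v_p(z)$, so $V(y)\le(b+\kappa^2)V(z)$. With $b':=\min(b,b^{q-1})$, it follows that

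$$\frac{g(y)}{V(y)}\ge\frac{b+b^q}{b+\kappa^2}\ge\frac{b'}{2\kappa^2}.$$

We have $1+b\le(1+b')^{1/(q-1)}$, and $\ln(1+\lambda t)\le\lambda\ln(1+t)$ for $\lambda\ge1$ and $t\ge0$. Hence

$$\ln(1+2\kappa b)\le\frac{2\kappa}{q-1}\ln(1+b')\le\frac{4\kappa^3C}{q-1}\ln\left(1+\frac{g(y)}{CV(y)}\right).$$

Inserting this into (9) proves $(\star\star)$. ∎

The tails of a Bayes mixture's KL error are heavier than those of its Hellinger error [LHS13]. A similar difference appears on individual sequences.

**Theorem 7.** *For every computable $\mu$ and every $\mu$-random $\omega$, $D_\infty(W)=O(s^2)$.*

**Proof.** Let $x$ be a prefix of $\omega$. By (1), $W(x)\le e^{\Delta_\mu(\omega)+O(1)}\mu(x)$. The dominance in Theorem 6 then gives $\mu(a|x)\le e^{O(s)}W(a|x)$ for every $a$. Lemma 12 yields

$$d_x(W)\le O(s)\,h_x(W)+1-\sum_aW(a|x).$$

To bound the missing mass, put $A:=\sum_a\sqrt{\mu(a|x)W(a|x)}$. Since $2\beta\ge1$, we have $\sqrt{W(a|x)}\ge\sum_p\pi_p(x)\sqrt{\nu_p(a|x)}$. Both active and stalled programs satisfy $\sum_a\sqrt{\mu(a|x)\nu_p(a|x)}\ge1-h_x(\nu_p)$, so $A\ge1-\bar h_x$. By Cauchy-Schwarz,

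$$\sum_aW(a|x)\ge A^2\ge2A-1\ge1-2\bar h_x.$$

Thus $d_x(W)\le O(s)\bar h_x$, and Theorem 6 completes the proof. ∎

No predictor avoids the square.

**Proposition 8.** *Let $\mathcal A=\{0,1\}$ and $\omega=1^\infty$. For every predictor $\sigma$ and every $n\ge3$ there is a computable $\mu$ with $K(\mu)\le2n+O(\ln n)$, $\Delta_\mu(\omega)\le n\ln2$ and $D_\infty(\sigma)\ge n(n-2)/3$.*

**Proof.** Put $\eta_t:=\sigma(0|1^{t-1})$, and divide the first $n4^n$ time-steps into $4^n$ blocks of length $n$.

Suppose every block contains a $t$ with $\eta_t>2^{-n}$, and let $\mu$ be the point mass on $\omega$. The error at time $t$ is at least $-\ln(1-\eta_t)\ge\eta_t$, so the total is at least $2^n\ge n(n-2)/3$.

Otherwise some block has $\eta_t\le2^{-n}$ throughout. Let $\mu$ produce fair coin flips in that block and ones elsewhere. Specifying the block takes $2n+O(\ln n)$ bits, and every prefix of $\omega$ has probability at least $2^{-n}$. Each of the $n$ steps in the block has error at least

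$$\tfrac12\ln\frac1{2\eta_t}+\tfrac12\ln\frac12\ge\frac{(n-2)\ln2}{2}\ge\frac{n-2}3.\qquad∎$$

The table collects the results for $W$. The expectation bounds come from Theorems 1 and 6.

| Error | Expectation | Every random sequence | Worst case for any predictor |
|---|---|---|---|
| Squared Hellinger | $\le K(\mu)\ln2/\beta+O(1)$ | $O(s)$ | $\Omega(s)$ |
| KL | $\le K(\mu)\ln2/\beta+O(1)$ | $O(s^2)$ | $\Omega(s^2)$ |

## 5 Decision Making

Suppose that at time $t$ an agent chooses an action $i$ from a finite set and suffers loss $\lambda_t(\omega_t,i)\in[0,1]$. The function $\lambda_t$ is known before the choice, but may be incomputable and may depend on the past.

The agent based on $\sigma$ minimises $\sum_a\sigma(a|\omega_{<t})\lambda_t(a,i)$. Let $\mathrm{Loss}_n(\sigma)$ be the sum of its first $n$ conditional $\mu$-expected losses along $\omega$. The next result is an individual version of the expected loss bounds in [Hut03].

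**Corollary 9.** *For every computable $\mu$, every $\mu$-random $\omega$ and every $n$,*
$$\mathrm{Loss}_n(W)-\mathrm{Loss}_n(\mu)=O\Big(s+\sqrt{s\,\mathrm{Loss}_n(\mu)}\Big).$$

**Proof.** Fix $t$, write $x=\omega_{<t}$, and put $F_\sigma(i):=\big(\sum_a\sigma(a|x)\lambda_t(a,i)\big)^{1/2}$. The triangle inequality gives $|F_W(i)-F_\mu(i)|\le\sqrt{h_x(W)}$ for all $i$. A minimiser $i$ of $F_W$ therefore satisfies $F_\mu(i)\le\min F_\mu+2\sqrt{h_x(W)}$. Minkowski's inequality over $t$ gives

$$\sqrt{\mathrm{Loss}_n(W)}\le\sqrt{\mathrm{Loss}_n(\mu)}+2\sqrt{H_\infty(W)}.$$

Now square both sides and apply Theorem 6. ∎

## 6 Conclusions

A single enumerable semimeasure attains Solomonoff's linear rate for the squared Hellinger error on every Martin-Löf random sequence, with an additional term linear in the deficiency. The price in expectation is small. Taking $\beta$ close to one brings the leading constant arbitrarily close to that of Solomonoff's bound.

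The individual bounds are optimal in order only. The constant obtained in Theorem 6 is much larger than those in Theorem 3, and it diverges as $\beta\to1$. We also prove no rate for the particular semimeasure constructed in [HM07]. Whether an ordinary linear mixture with a well-chosen prior can attain the linear individual bound remains open.

Lemma 4 uses little about prediction. It needs only enumerable weights and a moment bound that holds for every subfamily after every history. It may therefore yield individual versions of other Bayesian guarantees that are currently known only in expectation.

## A Technical Lemmas

The following facts are standard. We include their short proofs.

**Lemma 10** (cf. [KM10]). *For every predictor $\sigma$ and every $\eta\in(0,1)$,*
$$\sum_a\sigma(a|x)^\eta\mu(a|x)^{1-\eta}\le1-\min(\eta,1-\eta)\,h_x(\sigma).$$

**Proof.** Let $u,v\ge0$ and $\eta\ge1/2$. The weighted arithmetic-geometric mean inequality for $u$ and $\sqrt{uv}$ gives

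$$u^\eta v^{1-\eta}\le(2\eta-1)u+(2-2\eta)\sqrt{uv}=\eta u+(1-\eta)v-(1-\eta)(\sqrt u-\sqrt v)^2.$$

The case $\eta<1/2$ is symmetric. Sum over the alphabet. ∎

**Lemma 11.** *There is a program $r$, active at every $x$ with $\mu(x)>0$, that satisfies (2).*

**Proof.** On input $x$, wait until $\mu(x)>0$ is verified. Then search for a strictly positive rational probability vector $f$ with $f(a)>(1-2^{-\ell(x)-2})\mu(a|x)$ for all $a$. Such a vector exists, and the strict inequalities can be verified in finite time. This procedure has a program of length $K(\mu)+O(1)$. Since $\prod_{n\ge0}(1-2^{-n-2})\ge1/2$, we have $\nu_r\ge\mu/2$. ∎

**Lemma 12** (cf. [YB98]). *If $v>0$, $R\ge1$ and $0\le u\le Rv$, then*
$$u\ln(u/v)-u+v\le(3+\ln R)(\sqrt u-\sqrt v)^2.$$

**Proof.** The case $u=0$ is clear. Otherwise put $z=\sqrt{u/v}$ and divide by $v$, so the left side becomes $2z^2\ln z-z^2+1$.

If $z\le1$, the inequality $\ln z\le z-1$ bounds this by $(2z+1)(z-1)^2\le3(z-1)^2$.

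If $z\ge1$, write $2z^2\ln z=2(z-1)^2\ln z+2(2z-1)\ln z$ and apply the same inequality to the second term. The resulting bound is $(3+2\ln z)(z-1)^2$, and $2\ln z\le\ln R$. ∎
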